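# A Square Root Law for the Spread of Adaptively Minimax Posteriors Under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior distribution cannot contract around the true parameter faster than the minimax rate. Ghosh and Chakrabarti (2015) pointed out that no such principle is known for contraction around the posterior's own centre, and left the question open for the sparse normal means model. With $n$ observations and $k$ non-zero means, the minimax squared error is asymptotically $2k\log(n/k)$. We show that the limit for contraction around the centre is $k\sqrt{\log(n/k)}$. Let the prior be exchangeable, with no other restriction on its form, and let the posterior attain the minimax rate over a range of sparsity levels that is not too short. Then, at some level $k$ in that range, it cannot contract around any estimator faster than $k\sqrt{\log(n/k)}$. If it attains the exact minimax constant, its worst-case total posterior variance at some level is at least $(1+o(1))k\sqrt{\log(n/k)/\pi}$. The horseshoe attains this bound, constant included.

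The bound is a price of adaptation. If the range of sparsity levels has logarithmic length $\Lambda$, the least possible posterior variance per signal is of order $\min\{1+\Lambda,\sqrt{\log(n/k)}\}$, and a hierarchical horseshoe attains it. The underlying mechanism also applies to multiple testing. For every symmetric i.i.d. prior with exactly minimax posterior risk, thresholding the shrinkage weight at $1/2$ is asymptotically Bayes optimal under sparsity, and $1/2$ is the largest cutoff with this property.

**Keywords:** posterior concentration, posterior spread, minimaxity, adaptation, exchangeable priors, horseshoe, ABOS.

## 1. Introduction

Many experiments measure a very large number of effects at once, of which only a small fraction differ from zero. The classical Bayesian description of such sparsity is a two-groups prior, which mixes a point mass at zero with a continuous distribution. Johnstone and Silverman (2004) and Castillo and van der Vaart (2012) showed that this approach can attain the minimax rate without knowledge of the number of signals.

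One-group priors replace the mixture by a single heavy-tailed scale mixture of normals. The best known is the horseshoe of Carvalho, Polson and Scott (2010), whose minimax contraction was proved by van der Pas, Kleijn and van der Vaart (2014). Ghosh and Chakrabarti (2015) treated a broad class of such priors. For its horseshoe-type members they obtained the exact minimax constant in estimation and, sharpening Datta and Ghosh (2013), exact Bayes optimality in testing. Later work covers adaptation (van der Pas, Szabó and van der Vaart, 2017a; Wakayama, 2026), the constant in the contraction radius (Song, 2020), higher-order risk (Han, 2026) and minimax testing (Paul, Ghosh and Chakrabarti, 2025; Banerjee, Castillo and Villers, 2026).

These results describe how close the posterior is to the truth. The uncertainty that a Bayesian reports is a different quantity, the distance of the posterior from its own centre. For the first distance, Ghosal, Ghosh and van der Vaart (2000) showed that the minimax rate is a universal limit. Ghosh and Chakrabarti (2015, Section 3) noted that no corresponding result exists for the second. They asked whether their posteriors contract around the Bayes estimate at exactly the minimax rate, and suspected that some contract faster.

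The available answers concern particular priors. The lower bounds on posterior variance of van der Pas, Kleijn and van der Vaart (2014) and of Ghosh and Chakrabarti (2015) use only the zero coordinates, and become uninformative as the global scale decreases. Van der Pas, Szabó and van der Vaart (2017b) and Castillo and Szabó (2020) bound the radii of horseshoe and spike-and-slab credible balls. The general lower bounds that we know concern other quantities: the size of sets assumed to have frequentist coverage (Nickl and van de Geer, 2013), the posterior mass far from the truth (Hoffmann, Rousseau and Schmidt-Hieber, 2015), and the sampling variance of an estimator (Derumigny and Schmidt-Hieber, 2023).

We first find the exact rate of contraction around the Bayes estimate for the class of Ghosh and Chakrabarti. For all but one of their calibrations it is smaller than the minimax rate by the square root of a logarithm. Our main theorem shows that this smaller rate is the missing general limit: no exchangeable prior that adapts to sparsity can improve on it. We obtain the sharp constant for the posterior variance, and we determine how much adaptation is needed to force the bound.

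The mechanism is that a minimax posterior cannot move a coordinate gradually away from zero. It must jump, and coordinates near the jump have large posterior variance. For hard thresholding the corresponding effect is the "search degrees of freedom" computed by Tibshirani (2015). The difficulty with a general prior is that its threshold depends on the data and can avoid the signals altogether. We show that it can do so over a short range of sparsity levels, but not over a long one.

Section 2 describes the model and the priors. Section 3 contains the results on posterior spread, and Section 4 the result on testing. Section 5 gives concluding remarks. All proofs are in the Appendix.

### Notations and Definition

We write $A_n\lesssim B_n$ if $A_n\le CB_n$ for large $n$, $A_n\asymp B_n$ if the reverse also holds, $A_n\ll B_n$ if $A_n/B_n\to0$, and $A_n\sim B_n$ if $A_n/B_n\to1$. Positive constants $c,C$ may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$. Rates always refer to squared Euclidean distance. Dependence on $n$ is usually suppressed.

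**Definition 1.1.** A prior on $\mathbb R^n$ is *exchangeable* if it is invariant under permutations of the coordinates.

## 2. Estimation of a Sparse Normal Mean Vector and the Priors Under Study

We observe $X=\theta_0+Z$, where $Z\sim N_n(0,I_n)$. Let $l_0[k]$ be the set of vectors with at most $k$ non-zero coordinates. For an integer $q=q_n$ and a number $\Lambda=\Lambda_n$, put
$$\zeta=\sqrt{2\log(n/q)},\qquad \mathcal K=\{k\in\mathbb N:\ qe^{-\Lambda}\le k\le q\}.$$
The following is assumed throughout.

**Assumption 2.1.** $q=o(n)$, $\ \log q\gg\zeta$, $\ 0\le\Lambda\le\frac14\log q$, and $\Lambda=o(\zeta^2)$.

This allows $q\asymp n^\beta$ for any $0<\beta<1$, and also $q\asymp n/\log n$. It implies that every $k\in\mathcal K$ satisfies $k\ge q^{3/4}$ and eventually exceeds any fixed power of $\zeta$. For such $k$, the minimax risk over $l_0[k]$ is asymptotically $2k\log(n/k)\sim k\zeta^2$ (Donoho, Johnstone, Hoch and Stern, 1992).

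For a prior $\Pi$, let $T(X)=E(\theta\mid X)$ be the Bayes estimate. The worst-case *posterior spread* is
$$V_k=\sup_{\theta_0\in l_0[k]}E_{\theta_0}\sum_{i=1}^n\operatorname{Var}(\theta_i\mid X).$$

**Definition 2.1.** A sequence of priors is *$\Lambda$-adaptive* if, for every $M_n\to\infty$,
$$\max_{k\in\mathcal K}\ \sup_{\theta_0\in l_0[k]}E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M_nk\zeta^2\mid X\big)\to0 .$$
It is *$\Lambda$-adaptive with constant $\rho\ge1$* if this holds with $M_n$ replaced by any fixed number larger than $\rho^2$.

The case $\rho=1$ is exact minimax contraction, and $\Lambda=0$ corresponds to known sparsity. The upper restrictions on $\Lambda$ cost nothing in our lower bounds, since a prior that adapts over a longer range also adapts over $\mathcal K$.

Our upper bounds use the one-group priors
$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \pi(\lambda_i^2)=K(\lambda_i^2)^{-a-1}L(\lambda_i^2),\tag{2.1}$$
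independently over $i$ given $\tau$. Here $0<a<1$, and $L$ is bounded and has a positive limit at infinity. This contains the class of Ghosh and Chakrabarti (2015, Section 3). The horseshoe has $a=1/2$ and $L(t)=t/(1+t)$. These priors are exchangeable whether $\tau$ is fixed or random.

## 3. Posterior Spread and Contraction Rates Around the Bayes Estimate

Theorem 3.1 settles the question of Ghosh and Chakrabarti for their own class. Theorem 3.2, the main result, gives the lower bound for all exchangeable priors. Theorem 3.3 shows that it is sharp, and Theorem 3.4 determines its dependence on $\Lambda$.

**Theorem 3.1.** *Consider (2.1) with a fixed $\tau$ such that $\log(1/\tau)\asymp\log(n/q)$, and put*
$$v_n=q\zeta+n\tau^{2a}\zeta^{2-2a}.$$
*Then $V_q\asymp v_n$. Moreover,*
$$\sup_{\theta_0\in l_0[q]}E_{\theta_0}\Pi\big(\|\theta-T(X)\|^2>M_nv_n\mid X\big)$$
*tends to $0$ if $M_n\to\infty$, and tends to $1$ if $M_n$ is a sufficiently small positive constant.*

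*Proof.* See Appendix.

Ghosh and Chakrabarti take $1/2\le a<1$, with $\tau=(q/n)^\alpha$ for some $\alpha\ge1$ or $\tau=(q/n)\sqrt{\log(n/q)}$. Among these choices, $v_n$ is the minimax rate only for $a=1/2$ and the last value of $\tau$. In every other case $v_n\asymp q\sqrt{\log(n/q)}$. For $a=1/2$, the second term of $v_n$ is the lower bound known from the papers cited in the Introduction. The first term comes from signals near the threshold, and the next theorem shows that it is not a feature of (2.1).

For $\rho\ge1$, put
$$\gamma(\rho)=\rho-\sqrt{\rho^2-1}\in(0,1].$$

**Theorem 3.2.** *Suppose that $\Lambda\gg\zeta$, and consider any $\Lambda$-adaptive sequence of exchangeable priors.*

*(i) There is $c>0$ such that, for all large $n$, some $k\in\mathcal K$ and $\theta_0\in l_0[k]$ satisfy*
$$E_{\theta_0}\Pi\Big(\|\theta-\hat\theta(X)\|^2\ge c\,k\sqrt{\log(n/k)}\ \Big|\ X\Big)\ge\frac12\quad\text{for every estimator }\hat\theta .$$

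*(ii) If the sequence is $\Lambda$-adaptive with constant $\rho$, then*
$$\liminf_{n\to\infty}\ \max_{k\in\mathcal K}\frac{V_k}{k\sqrt{\log(n/k)}}\ \ge\ \frac{\gamma(\rho)}{\sqrt\pi}.\tag{3.1}$$

*Proof.* See Appendix.

No tail condition, density or conditional independence is assumed. When $q\asymp n^\beta$ one may take $\Lambda=(\log n)^{3/4}$, so that $k=q^{1-o(1)}$. The theorem then applies, for example, to the adaptive two-groups priors of Castillo and van der Vaart (2012) and to the hierarchical horseshoe of van der Pas, Szabó and van der Vaart (2017a). Part (i) bounds the size of credible balls with any centre, without an assumption about their coverage.

**Remark 3.1.** By Stein's identity, the expected total posterior variance equals the degrees of freedom of $T$. Soft thresholding at $\sqrt{\zeta^2+2\Lambda}$ is exactly minimax throughout $\mathcal K$ and has at most $(1+o(1))k$ degrees of freedom. The factor $\sqrt{\log(n/k)}$ is therefore a constraint on Bayes procedures, and does not follow from minimaxity alone.

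**Theorem 3.3.** *For every $\rho\ge1$ there are i.i.d. priors that are $\Lambda$-adaptive with constant $\rho$ and satisfy*
$$V_k\le\big(\gamma(\rho)+o(1)\big)\,k\sqrt{\log(n/k)/\pi}\quad\text{uniformly in }k\in\mathcal K .$$
*For $\rho=1$, every prior (2.1) with $\tau^{2a}=qe^{-\Lambda}/(n\zeta^2)$ has these properties.*

*Proof.* See Appendix.

Thus both the rate and the constant in Theorem 3.2 are best possible. So is the condition $\Lambda\gg\zeta$, as the next result shows.

**Theorem 3.4.** *Every $\Lambda$-adaptive sequence of exchangeable priors satisfies*
$$\max_{k\in\mathcal K}\frac{V_k}{k}\gtrsim\min\{1+\Lambda,\ \zeta\}.\tag{3.2}$$
*Conversely, for every $\rho>1$ and every local prior in (2.1), there are hyperpriors on $\tau$ for which the resulting sequence is $\Lambda$-adaptive with constant $\rho$ and the two sides of (3.2) have the same order.*

*Proof.* See Appendix.

For $\Lambda>\zeta$, the fixed $\tau$ of Theorem 3.3 suffices. For $\Lambda\le\zeta$, put $\epsilon=\min\{1,(\rho^2-1)/2\}$ and
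$$u_j=(1+j\epsilon)\frac{\zeta^2}{2}\quad(j=1,2),\qquad s=\frac{u_2-u_1}{1+\Lambda},\qquad \Gamma(u)=2q\,e^{-(u-u_1)/s}.$$
We give $u=\log(1/\tau^{2a})$ the density on $[u_1,u_2]$ proportional to
$$e^{-Q(u)},\qquad Q(u)=s\,\Gamma(u)+\Gamma(u_2)\,u.\tag{3.3}$$
Equivalently, a power of $\tau$ has a truncated gamma distribution.

**Remark 3.2.** When $q$ is known, this hyperprior gives $V_q\asymp q$, whereas every fixed $\tau$ in Theorem 3.1 gives $V_q\gtrsim q\zeta$. Making $\tau$ uncertain can therefore reduce the worst-case posterior spread by an unbounded factor. The posterior of $\tau$ places the threshold where there are few observations.

## 4. Asymptotic Bayes Optimality Under Sparsity

We now test $\theta_i=0$ simultaneously for $i=1,\dots,n$, with the number of errors as the loss. In the framework of Bogdan, Chakrabarti, Frommlet and Ghosh (2011), the true means are i.i.d. from $(1-p)\delta_0+pN(0,\psi^2)$, where
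$$p\to0,\qquad\psi\to\infty,\qquad \psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C_0\in(0,\infty).$$
They showed that the optimal Bayes risk is asymptotically $np\{2\Phi(\sqrt{C_0})-1\}$. A rule whose risk is asymptotically equivalent to this is called ABOS.

Under an i.i.d. prior, the $i$th coordinate of the Bayes estimate is a function $T(X_i)$. For a cutoff $\nu>0$, consider the rule
$$\text{reject }\theta_i=0\quad\text{if}\quad T(X_i)/X_i>\nu.\tag{4.1}$$
Carvalho, Polson and Scott (2010) proposed $\nu=1/2$ by analogy with posterior inclusion probabilities. The jump behind Theorem 3.2 justifies this choice for general priors.

**Theorem 4.1.** *Let $p\sim q/n$. Let the coordinates be a priori i.i.d. from any symmetric distribution, which may depend on $n$, and suppose that*
$$\sup_{\theta_0\in l_0[q]}E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X)\le(1+o(1))\,2q\log(n/q).\tag{4.2}$$
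*Then (4.1) is ABOS for every fixed $\nu\in(0,1/2]$. There is a prior satisfying these hypotheses for which (4.1) is not ABOS for any $\nu>1/2$.*

*Proof.* See Appendix.

The estimates in the Appendix show that (4.2) holds for (2.1) with $a=1/2$ and $\tau\asymp q/n$, the case in which Ghosh and Chakrabarti proved ABOS. Their testing optimality is thus a consequence of optimal estimation. The implication again requires a Bayes rule. Applied to soft thresholding at $\zeta$, the cutoff $1/2$ rejects only when $|X_i|>2\zeta$, which is not ABOS.

## 5. Discussion

An adaptively minimax posterior can have a worst-case spread smaller than the minimax risk by a factor of order $\sqrt{\log(n/k)}$. Under exchangeability the factor cannot be of larger order at all sparsity levels. Among exactly minimax posteriors, a suitably calibrated horseshoe is the most concentrated to first order. These are comparisons of worst cases, and they do not assert coverage at any given $\theta_0$.

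Exchangeability is essential to our proof of Theorem 3.2. We do not know the least spread of an adaptive prior that treats the coordinates asymmetrically. Regression with a general design, where this symmetry is absent, also remains open.

## Appendix

Below, $\theta$ denotes a draw from the posterior, and $\Pr$ refers to the joint law of the data and this draw. "W.h.p." means with probability tending to one.

**Lemma A.1.** *(a) For every prior, $\nabla T(x)=\operatorname{Cov}(\theta\mid x)$, and*
$$E_{\theta_0}\operatorname{Var}(\theta_i\mid X)=E\,Z_iT_i(X).\tag{A.1}$$

*(b) Suppose that $\sup_{i,x}|x_i-T_i(x)|\le(\rho+o(1))\zeta$. Suppose also that $V_k$ and $\sum_{i:\theta_{0i}=0}E\,T_i(X)^2$ are $o(k\zeta^2)$, uniformly over $k\in\mathcal K$ and $\theta_0\in l_0[k]$. Then the prior is $\Lambda$-adaptive with constant $\rho$, and $E\|\theta-\theta_0\|^2\le(\rho^2+o(1))k\zeta^2$ uniformly.*

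*Proof.* Part (a) is classical (Brown, 1971; Stein, 1981). It follows by differentiation and Gaussian integration by parts. The required growth bound comes from Jensen's inequality:
$$E(\|\theta-x\|^2\mid x)\le-2\log\int e^{-\|x-\theta\|^2/2}d\Pi(\theta)\le C_\Pi(1+\|x\|^2).$$
For (b), let $S$ be the support of $\theta_0$. Then
$$\|\theta-\theta_0\|\le(\rho+o(1))\zeta\sqrt k+\|Z_S\|+\|T_{S^c}\|+\|\theta-T\|,$$
and the last three terms have $L^2$ norm $o(\zeta\sqrt k)$. ∎

For (2.1) with fixed $\tau$, write $T_\tau(x)$ for the posterior mean of one coordinate, and put
$$w=\tau^{2a},\quad \zeta_w=\sqrt{2\log(1/w)},\quad \omega(x)=(1+|x|)^{-1-2a},\quad Y(x)=\log\frac{\omega(x)}{\phi(x)}.$$
On $[0,\infty)$ the function $Y$ is convex, with $Y'(x)=x-(1+2a)/(1+x)$. For large $u$, let $x_u\sim\sqrt{2u}$ be the positive solution of $Y(x)=u$.

**Lemma A.2.** *For small $w$, the marginal density of one observation is $m=m_0+m_1$, where $T_\tau(x)=x\,m_1(x)/m(x)$ and*
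$$(1-Cw)\phi\le m_0\le\phi+\frac{Cw\omega}{1+x^2},\qquad cw\omega\le m_1\le Cw\omega.\tag{A.2}$$
*Moreover:*

*(a) $|x-T_\tau(x)|\le\zeta_w+1$.*

*(b) Both $xT_\tau(x)$ and $E(\theta_i^2\mid X_i=x)$ are at most $(1+x^2)\min\{1,Cw\omega(x)/\phi(x)\}$. The integral of this bound against $\phi$ is $O(w\zeta_w^{2-2a})$.*

*(c) For $0\le x\le2\zeta_w$, we have $\Pi(\theta_i\ge x/2\mid x)\ge cw\omega(x)/m(x)$ and $\Pi(\theta_i\le1\mid x)\ge c\phi(x)/m(x)$.*

*Proof.* The density of $v=\tau^2\lambda_i^2$ is at most $Cwv^{-a-1}$ everywhere, and at least $cwv^{-a-1}$ for $v\ge1$. Let $\phi_{1+v}$ be the $N(0,1+v)$ density, and set
$$m_0=E\frac{\phi_{1+v}}{1+v},\qquad m_1=E\frac{v\,\phi_{1+v}}{1+v}.$$
Given $v$ and $x$, the coordinate $\theta_i$ is normal with mean $vx/(1+v)$ and variance $v/(1+v)$. This gives the formula for $T_\tau$.

We have $\phi_{1+v}(x)\le e^{-x^2/4}$ for $v\le1$, and $\phi_{1+v}(x)\le v^{-1/2}e^{-x^2/(4v)}$ for $v>1$. Integration gives the upper bound on $m_1$. It also shows that $v>(1+x^2)^{-1}$ contributes at most $Cw\omega/(1+x^2)$ to $m_0$. For smaller $v$ we use $\phi_{1+v}(x)\le\phi(x)(1+vx^2)$, which completes the upper bound on $m_0$.

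The lower bound on $m_1$ comes from $1+x^2\le v\le2(1+x^2)$. The lower bound on $m_0$ follows from $\phi_{1+v}\ge(1+v)^{-1/2}\phi$ and $E\min(v,1)\le Cw$.

Part (a) is trivial for $|x|\le\zeta_w+1$. For larger $|x|$ we have $\phi(x)/w\le e^{-|x|/2}$, so $|x|m_0/m_1$ is bounded by a constant.

Both quantities in (b) are at most $(1+x^2)m_1/m$. For the integral, split at $|x|=2\zeta_w$.

For (c), restrict to $1+x^2\le v\le2(1+x^2)$ and to $v\le(1+x^2)^{-1}$, respectively. The latter range has prior probability at least $1/2$. Given $v$ in the relevant range, the event has posterior probability at least $1/2$. ∎

### Proof of Theorem 3.1

The function $g(x)=x-T_\tau(x)$ has the sign of $x$, and $|g|\le\zeta_w+1$. For $\theta_{0i}\ge0$ we have $Z_ig(X_i)\ge0$ whenever $Z_i\ge0$. Hence (A.1) gives
$$E\operatorname{Var}(\theta_i\mid X)=1-E\,Z_ig(X_i)\le1+(\zeta_w+1)\phi(0).$$
The case $\theta_{0i}<0$ is symmetric. Applying Lemma A.2(b) to the zero coordinates, we obtain
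$$V_k\le k\{1+(\zeta_w+1)\phi(0)\}+Cnw\zeta_w^{2-2a}.\tag{A.3}$$
Since $\zeta_w\asymp\zeta$, this gives $V_q\lesssim v_n$, and Markov's inequality gives the first limit.

For the lower bound, let $x_*=x_{\log(1/w)}\asymp\zeta$, and let $\theta_0$ have $q$ coordinates equal to $x_*$. For $x\in[x_*/2,x_*]$ we have $w\omega(x)\le\phi(x)\asymp m(x)$. One of the two sets in Lemma A.2(c) lies at distance at least $x_*/9$ from $T_\tau(x)$. Therefore
$$\Pi\big(|\theta_i-T_\tau(x)|\ge x_*/9\mid X_i=x\big)\ge cw\omega(x)/\phi(x).$$
For a zero coordinate, integration shows that this event has probability at least $cw\zeta^{-2a}$. For a non-zero coordinate, its probability is at least $c/\zeta$, because $w\omega/\phi\ge c$ on $[x_*-1/\zeta,x_*]$.

These events are independent over $i$, and their expected number is at least $cv_n/\zeta^2\to\infty$. By Chebyshev's inequality, $\|\theta-T\|^2\ge cv_n$ w.h.p. This gives the second limit and $V_q\gtrsim v_n$. ∎

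In the next two lemmas, $S=\{1,\dots,k\}$, and we consider data of the form
$$X_i=\mu+\sigma W_i\quad(i\in S),\qquad X_i=Z_i\quad(i\notin S),\tag{A.4}$$
where $\sigma\ge1$ and the displayed $W_i,Z_i$ are independent standard normals. This is the law of the data when the coordinates of $\theta_0$ are i.i.d. $N(\mu,\sigma^2-1)$ on $S$ and zero elsewhere. Bounds that are uniform over $l_0[k]$ therefore apply to it. Let $\widetilde W$ be $W$ with its sample mean subtracted.

**Lemma A.3.** *Let the prior be exchangeable.*

*(a) Fix $x$ and a family of disjoint pairs of indices, and condition the posterior on $\theta$ up to swaps within these pairs. The orientations of the pairs are then independent. For the pair $(i,j)$, the odds that $\theta_i,\theta_j$ are ordered like $x_i,x_j$ equal $\exp(|x_i-x_j|\,|\theta_i-\theta_j|)$. In particular, if $x_i\ge x_j$, then $\theta_i$ is stochastically at least as large as $\theta_j$.*

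*(b) Under (A.4), $\langle\widetilde W,T_S(X)\rangle\ge0$ and $E\langle\widetilde W,T_S(X)\rangle\le\sigma V_k$.*

*Proof.* The posterior has density proportional to $e^{\langle x,\theta\rangle}$ with respect to a permutation invariant measure, which gives (a). Hence $T_S$ is ordered like $W$, and the first claim of (b) is Chebyshev's sum inequality. Integration by parts shows that the expectation equals $\sigma E\operatorname{tr}\{P\operatorname{Cov}(\theta_S\mid X)\}$, where $P$ is the centring projection. This is at most $\sigma V_k$. ∎

The next lemma is the core of the paper. It uses the condition
$$\liminf_{n\to\infty}\ \min_{k\in\mathcal K}\ \inf_{\theta_0\in l_0[k]}\Pr\big(\|\theta-\theta_0\|\le\rho'\zeta\sqrt k\big)>0\quad\text{for every }\rho'>\rho.\tag{A.5}$$
This holds for priors that are $\Lambda$-adaptive with constant $\rho$. For any $\Lambda$-adaptive sequence, $\|\theta-\theta_0\|=O_P(\zeta\sqrt k)$ uniformly, so it holds for some $\rho\ge1$.

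**Lemma A.4.** *Let the priors be exchangeable and $\Lambda$-adaptive, let (A.5) hold with $\rho\ge1$, and write $\gamma=\gamma(\rho)$. Suppose that $1\le\sigma\ll\zeta$ and $\sigma\Lambda\gg\zeta$. Then there are $k\in\mathcal K$ and $0\le\mu\lesssim\zeta$ such that, under (A.4), for every $\epsilon>0$,*
$$\langle W,\theta_S\rangle\ge(\gamma\phi(0)-\epsilon)\,k\zeta\quad\text{w.h.p.}\tag{A.6}$$
*Moreover, $V_k\ge(\gamma\phi(0)-o(1))\,k\zeta/\sigma$.*

*Proof.* Put $r=q\zeta^3$ and $\mathcal B=\{\|\theta\|^2\le r\}$, and define
$$F(x)=\log\int_{\mathcal B}e^{\langle x,\theta\rangle-\|\theta\|^2/2}\,d\Pi(\theta).$$
Adaptivity ensures that $\Pi(\mathcal B)>0$ for large $n$. Write $P_x$ for probability and expectation under the posterior at $x$ conditioned on $\mathcal B$. The function $F$ is convex, symmetric and $\sqrt r$-Lipschitz, and
$$\nabla F(x)=P_x[\theta],\qquad e^{F(y)-F(x)}=P_x\big[e^{\langle y-x,\theta\rangle}\big].\tag{A.7}$$
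We use two further facts, both uniform in $k\in\mathcal K$.

**(F1)** If $U$ is Gaussian with covariance at most $\zeta^2I$, then $F(U)=EF(U)+o_P(k)$. Indeed, the Gaussian Poincaré inequality gives $\operatorname{Var}F(U)\le\zeta^2r=o(k^2)$.

**(F2)** Suppose that a fixed set of at least $n-q$ coordinates of $U$ are i.i.d. standard normal and independent of the others. Let $U'$ differ from $U$ only on a fixed set of at most $k$ of these coordinates, with $E\|U'-U\|^2\lesssim k\zeta^2$. Then $EF(U')\ge EF(U)-o(k)$. Indeed, symmetry gives $E\{\partial_iF(U)\}^2\le r/(n-q)$ for each such coordinate. Convexity and the Cauchy–Schwarz inequality then bound the loss by $Ck\zeta\sqrt{r/n}=o(k)$.

Let $x^{k,t}=(t,\dots,t,Z_{k+1},\dots,Z_n)$, and put
$$\Psi(k,t)=EF(x^{k,t})-EF(Z).$$
This is convex in $t$, and $\Psi(k,0)\le0$ by Jensen's inequality.

*Step 1: large signals are detected at every level.* Fix $\rho<\rho_1<\rho_2<\rho_3$, and take $\theta_0=\rho_2\zeta1_S$. The ball $\{\|\theta-\theta_0\|\le\rho_1\zeta\sqrt k\}$ lies in $\mathcal B$. On this ball, $\sum_S\theta_i\ge(\rho_2-\rho_1)k\zeta$ and $\|\theta\|\lesssim\zeta\sqrt k$. By (A.5), it has posterior mass at least $c$ with probability at least $c$. On that event, (A.7) gives
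$$F(x^{k,\rho_3\zeta})-F(\theta_0+Z)\ge(\rho_3-\rho_2)(\rho_2-\rho_1)k\zeta^2-C\zeta\sqrt k\,\|Z_S\|-C.$$
By (F1), the expectation of the left side is at least $ck\zeta^2$. By (F2), $EF(\theta_0+Z)\ge EF(Z)-o(k)$. Thus, for every fixed $\rho_3>\rho$,
$$\Psi(k,\rho_3\zeta)\gtrsim k\zeta^2\quad\text{uniformly in }k\in\mathcal K.\tag{A.8}$$

*Step 2: choice of a level with a nearly minimal threshold.* The assumptions on $\sigma$ imply $\Lambda\to\infty$, and allow us to choose sequences $\eta,h$ with
$$\zeta/\Lambda\ll\eta,\qquad \max\{1,\eta\zeta\}\ll h\ll\sigma\zeta.$$
Define $t(k)=\min\{t\ge0:\Psi(k,t)\ge kh\}$. Since $h=o(\zeta^2)$, (A.8) gives $\max_{\mathcal K}t(k)\le(\rho+o(1))\zeta$.

We use a penalized minimum, as in Ekeland's (1974) variational principle. Let $k_0=\lceil qe^{-\Lambda/2}\rceil$, and let $m$ minimize $t(k)+\eta|\log(k/k_0)|$ over $\mathcal K$. Then $|\log(m/k_0)|\le t(k_0)/\eta=o(\Lambda)$. Hence every integer $k\in[m/2,2m]$ belongs to $\mathcal K$, and satisfies $t(k)\ge t(m)-\eta$. With $\mu=\max\{t(m)-\eta,0\}$, we obtain
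$$\Psi(m,t(m))=mh,\qquad \Psi(k,\mu)\le kh\quad(m/2\le k\le2m).\tag{A.9}$$

*Step 3: the posterior jumps at this threshold.* We claim that
$$\partial_t\Psi(m,t(m))\ge(\gamma-o(1))\,m\zeta.\tag{A.10}$$
As $\gamma\le1$, we may restrict attention to those $n$ for which this derivative is at most $m\zeta$. Convexity then gives $\Psi(m,\mu)\ge m(h-\eta\zeta)=(1-o(1))mh$. Write $x=x^{m,\mu}$.

We first show that few of the first $m$ coordinates are small. Fix $\kappa\in(0,1/4)$ and let $m'=m-\lceil\kappa m\rceil$. Obtain $x'$ from $x$ by setting coordinates $m'+1,\dots,m$ to zero. Jensen's inequality gives $EF(x')\le EF(x^{m',\mu})$. By (A.9) and (F1), it follows that $F(x)-F(x')\ge\kappa mh/2$ w.h.p. On the other hand, (A.7) gives
$$e^{F(x')-F(x)}\ge e^{-\mu m/\zeta}\,P_x(\theta_i\le1/\zeta\text{ for all }m'<i\le m).$$
By symmetry and a union bound, the $P_x$-probability that at least $\lceil\kappa m\rceil$ of $\theta_1,\dots,\theta_m$ are at most $1/\zeta$ is bounded by $2^me^{Cm-\kappa mh/2}\to0$. Using symmetry again,
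$$P_x(\theta_1\le1/\zeta)\le\kappa+o(1)\quad\text{w.h.p.}\tag{A.11}$$

Next we exclude intermediate values. Fix $0<\beta<\gamma$, so that $\beta<1$ and $\rho\beta-\beta^2/2<1/2$. Put
$$I=(1/\zeta,\beta\zeta],\qquad J=\{j>m:\ \beta\zeta-1\le Z_j\le\beta\zeta\}.$$
W.h.p. $|J|\ge cne^{-\beta^2\zeta^2/2}\gg r\zeta^2$. Every $\theta\in\mathcal B$ has at most $r\zeta^2$ coordinates with $|\theta_j|>1/\zeta$.

If $j\in J$, $\theta_1\in I$ and $|\theta_j|\le1/\zeta$, then swapping these two coordinates divides the posterior density by
$$e^{(\mu-Z_j)(\theta_1-\theta_j)}\le R:=e^{\{(\rho-\beta)\beta+o(1)\}\zeta^2}.$$
Therefore, w.h.p.,
$$\frac{|J|}2P_x(\theta_1\in I)\le\sum_{j\in J}P_x(\theta_1\in I,\ |\theta_j|\le1/\zeta)\le R\sum_{j\in J}P_x(\theta_j\in I)\le Rr\zeta^2 .$$
Since $q/n=e^{-\zeta^2/2}$, this gives
$$P_x(\theta_1\in I)\le e^{\{\rho\beta-\beta^2/2-1/2+o(1)\}\zeta^2}\to0.\tag{A.12}$$

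Finally, we control the negative part $\theta_1^-$. Except with probability $e^{-cn}$, at least $n/3$ of the $x_j$ are at most $0\le\mu$. Lemma A.3(a) then gives $P_x[\theta_1^-]\le(3/n)\sum_jP_x[|\theta_j|]\le3\sqrt{r/n}$. On the exceptional event we use the bound $\sqrt r$. Thus $E\,P_x[\theta_1^-]\to0$. Together with (A.11) and (A.12), this yields
$$\partial_t\Psi(m,\mu)=m\,E\,P_x[\theta_1]\ge(1-\kappa-o(1))\,\beta m\zeta .$$
The derivative is nondecreasing in $t$, and $\kappa,\beta$ are arbitrary. This proves (A.10).

*Step 4: the posterior follows the noise at level $2m$.* Take $k=2m$ in (A.4). Sort the first $2m$ coordinates in decreasing order, and replace the smaller $m$ of them by fresh standard normals. By (F2), this raises $EF$ by at most $o(m)$.

Now replace the larger $m$ coordinates by their average, and that average by its expectation. By symmetry and convexity, neither operation raises $EF$. The expectation is $\mu+\sigma b_m$, where $b_m\to E(Z_1\mid Z_1>0)=2\phi(0)$. By (A.9), (A.10) and $\eta\ll\sigma$,
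$$EF(X)-EF(Z)\ge\Psi(m,\mu+\sigma b_m)-o(m)\ge(\gamma\phi(0)-o(1))\,\sigma k\zeta .$$
In contrast, (A.9) gives $\Psi(k,\mu)\le kh=o(\sigma k\zeta)$. Hence, by (F1), w.h.p.
$$P_X\big[e^{-\sigma\langle W,\theta_S\rangle}\big]=e^{F(x^{k,\mu})-F(X)}\le e^{-(\gamma\phi(0)-\epsilon/2)\sigma k\zeta}.$$
Markov's inequality gives (A.6) under $P_X$. Adaptivity gives $\|\theta\|=O_P(\zeta\sqrt k)$, so $\Pi(\mathcal B\mid X)\to1$ in probability. Thus (A.6) holds under the original posterior.

*Step 5: the spread.* We may assume $V_k\le k\zeta$, since otherwise the last assertion is immediate. Then $\|\theta-T\|=O_P(\sqrt{k\zeta})$, and
$$\langle\widetilde W,T_S\rangle=\langle W,\theta_S\rangle+O_P(\zeta\sqrt k)+O_P(k\sqrt\zeta).$$
Both errors are $o_P(k\zeta)$. By Lemma A.3(b), the left side is nonnegative and has expectation at most $\sigma V_k$. The assertion now follows from (A.6). ∎

### Proof of Theorem 3.2

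Apply Lemma A.4 with $\sigma=1$. Since $\phi(0)\zeta\sim\sqrt{\log(n/k)/\pi}$, this proves (ii).

For (i), take $\theta_0=\mu1_S$ from that lemma. There are constants $c_1,C_1>0$ such that the event
$$\mathcal E=\{\langle W,\theta_S\rangle\ge c_1k\zeta,\ \ \|\theta_S\|^2\le C_1k\zeta^2\}$$
has probability at least $3/4$ for large $n$. Relabel $S$ so that $W_1\le\dots\le W_k$. We show that on $\mathcal E$ many nearby observations receive different values, in an order about which the posterior is uncertain.

Let $d=\lceil k/\zeta^3\rceil$. For a large constant $N$, put $\chi(u)=\{\phi(\Phi^{-1}(u))-\phi(N)\}_+$ on $(0,1)$ and $\chi=0$ elsewhere. Define
$$g_i=\frac kd\Big\{\chi\Big(\frac{i-d}k\Big)-\chi\Big(\frac ik\Big)\Big\}.$$
Since $-\chi'(u)=\Phi^{-1}(u)1\{|\Phi^{-1}(u)|<N\}$ almost everywhere, we have $|g_i|\le N$. The $L^2$ convergence of the empirical quantile function gives
$$k^{-1}\sum_i(W_i-g_i)^2\to E\,Z_1^21\{|Z_1|>N\}\quad\text{in probability}.$$
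Let $\bar\theta_i$ be $\theta_i$ truncated to $[-N^2\zeta,N^2\zeta]$. On $\mathcal E$ we have $\sum_i|g_i|\,|\theta_i-\bar\theta_i|\le C_1k\zeta/N$. For $N$ large enough, summation by parts therefore gives, on $\mathcal E$ apart from an event of vanishing probability,
$$\sum_i\chi(i/k)(\bar\theta_{i+d}-\bar\theta_i)=\frac dk\sum_ig_i\bar\theta_i\ge\frac{c_1}{2}\,d\zeta.\tag{A.13}$$

Consider the pairs $(i,i+d)$ with $\chi(i/k)>0$. Put $D_i=W_{i+d}-W_i$ and $\Delta_i=|\theta_{i+d}-\theta_i|$. Empirical quantiles in this central range have uniform error $O_P(k^{-1/2})=o_P(d/k)$. Hence $\max_iD_i\le Cd/k$ w.h.p.

According to the parity of $\lfloor i/d\rfloor$, the pairs form two families, each consisting of disjoint pairs. For family $f\in\{1,2\}$, let $A_f$ be the sum of $\Delta_i^2$ over its pairs with $\Delta_i\le\zeta^3$.

Condition on $X$ and on $\theta$ up to swaps within family $f$. This determines $A_f$. By Lemma A.3(a), the contribution of this family to the left side of (A.13) has conditional mean at most
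$$\sum_i\min\{\Delta_i,2N^2\zeta\}\tanh(D_i\Delta_i/2)\le C\frac dkA_f+C\zeta\,\#\{i:\Delta_i>\zeta^3\}.$$
On $\mathcal E$, the last term is $O(k\zeta^{-3})=o(d\zeta)$. The conditional standard deviation is $O(\zeta\sqrt k)=o(d\zeta)$. Hence (A.13) implies that, for some $c_2>0$,
$$\Pr\big(\max\{A_1,A_2\}\ge c_2k\zeta\big)\ge3/4-o(1).$$

For a pair counted in $A_f$ we have $D_i\Delta_i\le C$, so each orientation has conditional probability at least some $c_3>0$. In at least one orientation, $(\theta_{i+d}-\theta_i)(\hat\theta_{i+d}-\hat\theta_i)\le0$. The pair then contributes at least $\Delta_i^2/2$ to $\|\theta-\hat\theta\|^2$.

The orientations are independent, and $\Delta_i^2\le\zeta^6=o(k\zeta)$. When $A_f\ge c_2k\zeta$, Chebyshev's inequality therefore gives $\|\theta-\hat\theta\|^2\ge c_3A_f/4$ with conditional probability $1-o(1)$, uniformly in $\hat\theta$. Applying this to both families proves (i). ∎

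### Proof of Theorem 3.3

For (2.1) with the stated $\tau$, we have $\zeta_w\sim\zeta$ and $nw\zeta^2\le k$ for all $k\in\mathcal K$. The claims follow from (A.3), Lemma A.2 and Lemma A.1(b).

For general $\rho$ we use a two-sided geometric prior, of the kind that appears as a least favourable prior in Johnstone (1994). Let $b=\gamma(\rho)\zeta$ and $w=qe^{-\Lambda}/(n\zeta^2)$. Give the point $jb$, $j\in\mathbb Z$, mass proportional to $w^{|j|}$. Put
$$t=\frac b2+\frac{\log(1/w)}{b}\sim\rho\zeta.$$
The posterior weights satisfy $p_{-j}(x)=p_j(-x)$ and
$$p_{j+1}(x)/p_j(x)=e^{b(x-t-jb)}\qquad(j\ge0).$$
It follows that $T(x)=o(1)$ for $|x|\le t-1$, and that
$$T(x)=jb+o(1)\quad\text{for } t+(j-1)b+1\le x\le t+jb-1,\tag{A.14}$$
uniformly in $j\ge1$ and $x$.

Since $T$ is odd and nondecreasing, $|x-T(x)|\le t+2$ everywhere. Also, $T$ increases by at most $b+o(1)$ on each interval of length $b/2$. Partition the line into such intervals, one of them centred at $\theta_{0i}$. Then
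$$E\operatorname{Var}(\theta_i\mid X)=\int\phi(x-\theta_{0i})\,dT(x)\le(\phi(0)+o(1))\,b .$$
For a zero coordinate, $p_j(x)\le w^{|j|}e^{jbx-j^2b^2/2}$ gives $Ep_j(Z_i)\le w^{|j|}$. The total posterior second moment of the zero coordinates therefore has expectation $O(nwb^2)=O(k)$. This proves the bound on $V_k$, and Lemma A.1(b) gives adaptivity. ∎

### Proof of Theorem 3.4

*Lower bound.* We first show that $V_q\ge(1-o(1))q$. We may assume $V_q\le q$. Take $k=q$, $\mu=0$ and $\sigma=\zeta^2$ in (A.4). Adaptivity gives $\|T_S-\sigma W\|=O_P(\zeta\sqrt q)$. Thus $\langle\widetilde W,T_S\rangle=(1+o_P(1))\sigma q$, and Lemma A.3(b) gives the claim.

Now put $v=\max_{\mathcal K}V_k/k\ge1-o(1)$ and $\Lambda'=\min\{\Lambda,\zeta\}$. If (3.2) fails, then $\Lambda'\to\infty$ and $v=o(\Lambda')$ along a subsequence. Along it, $\sigma=\zeta/\sqrt{v\Lambda'}$ satisfies the conditions of Lemma A.4. That lemma gives $v\gtrsim\sqrt{v\Lambda'}$, a contradiction.

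*Upper bound.* By Theorem 3.3 we may assume $\Lambda\le\zeta$ and use (3.3). Then $s\gtrsim\zeta$ and $\zeta^2/s\lesssim1+\Lambda$. Fix $k\in\mathcal K$ and $\theta_0\in l_0[k]$, and let $S$ be a set of $k$ indices containing its support. Let $u$ be drawn from its posterior, and let $T_u$ be the corresponding scalar rule. Then $T_i(X)=E\{T_u(X_i)\mid X\}$.

*Zero means.* The bound in Lemma A.2(b) is increasing in $w$. Hence
$$\sum_{i:\theta_{0i}=0}E\{Z_iT_i(X)+T_i(X)^2\}\lesssim ne^{-u_1}\zeta^2=o(k).\tag{A.15}$$

*The posterior of $u$.* Put $Y_i=Y(X_i)$, and define on the whole real line
$$f(u)=\sum_{i\in S}(Y_i-u)_+,\qquad H=f-Q,\qquad D(u)=\max H-H(u).$$
By (A.2), $\log(m/\phi)=(Y-u)_++O(1)$ uniformly, and also $|\log(m/\phi)|\le Ce^{-u}(1+\omega/\phi)$. Use the first estimate on $S$ and the second off $S$. The posterior density of $u$ is then proportional to $e^{H(u)+R(u)}$ on $[u_1,u_2]$, where
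$$E\sup|R|\lesssim k+ne^{-u_1}\lesssim k .$$

The right derivative of $H$ is
$$H'(u)=\Gamma(u)-\Gamma(u_2)-\#\{i\in S:Y_i>u\},$$
and $\Gamma(u_2)\le k$. This derivative is positive for $u\le u_1$ and nonpositive for $u\ge u_2$. So $H$ has a global maximizer $\hat u\in[u_1,u_2]$, and $\Gamma(\hat u)\le2k$. On a unit subinterval of $[u_1,u_2]$ containing $\hat u$, we have $|H'|\le3k$. Consequently,
$$E\{e^{D(u)}\mid X\}\le(u_2-u_1)\,e^{3k+2\sup|R|},$$
and Jensen's inequality gives $ED(u)\lesssim k$.

If $\Gamma(u)\ge12k$, then $H'\ge\Gamma(u)/6$ on $[u,u+s]$, so $D(u)\ge s\Gamma(u)/6$. It follows that $E\,\Gamma(u)\lesssim k$ as well.

For $t>0$, the second difference $f(u+t)+f(u-t)-2f(u)$ equals $\sum_S(t-|Y_i-u|)_+$. The second difference of $H$ is at most $2D(u)$, and that of $Q$ is at most $t^2e^{t/s}\Gamma(u)/s$. Hence
$$E\,\#\{i\in S:|Y_i-u|\le t/2\}\lesssim k\Big(\frac{te^{t/s}}s+\frac1t\Big).\tag{A.16}$$
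This is the precise sense in which the threshold avoids the observations.

*Non-zero means.* Let $g_u(x)=x-T_u(x)$, and note that $\zeta\le x_u\le2\zeta$. By (A.2), $g_u(x)=x+O(1)$ for $|x|\le x_u-1$, and $g_u(x)=O(1)$ for $|x|\ge x_u+1$. Everywhere, $|g_u|\lesssim\zeta$. Therefore
$$\big|g_u(X_i)-\theta_{0i}1\{|\theta_{0i}|\le x_u\}\big|\lesssim1+|Z_i|+\zeta\,1\big\{\big||\theta_{0i}|-x_u\big|\le1+|Z_i|\big\}.$$
Order $S$ by $|\theta_{0i}|$. Doob's maximal inequality gives
$$E\sup_{x\le2\zeta}\Big|\sum_{i\in S}Z_i\theta_{0i}1\{|\theta_{0i}|\le x\}\Big|\le4\zeta\sqrt k=o(k).$$
Since $\sum_SEZ_iT_i=k-E\sum_SZ_ig_u(X_i)$, we obtain
$$\sum_{i\in S}EZ_iT_i\lesssim k+\zeta\sum_{j\ge1}j\,E\,\#\{i\in J_j:|Z_i|\ge j-1\},\tag{A.17}$$
where $J_j=\{i\in S:\big||\theta_{0i}|-x_u\big|\le j+1\}$.

Let $\pi_j=\Pr(|Z_1|\ge j-1)$ and $\pi_*=\Pr(|Z_1|\le1)>1/2$. The variables
$$1\{|Z_i|\ge j-1\}-(\pi_j/\pi_*)1\{|Z_i|\le1\},\qquad i\in S,$$
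are independent and centred, with variance at most $3\pi_j$. The random set $J_j$ is an interval in our fixed ordering of $S$. Doob's inequality therefore gives
$$E\,\#\{i\in J_j:|Z_i|\ge j-1\}\le2\pi_j\,E\,\#\{i\in J_j:|Z_i|\le1\}+C\sqrt{k\pi_j}.$$

An index counted on the right has $\big||X_i|-x_u\big|\le j+2$. Hence $|Y_i-u|\le t_j/2$, where $t_j=2(j+2)(2\zeta+j+5)$. For large $n$ and all $j$, we have $\zeta\le t_j\le Cj^2\zeta$ and $t_j/s\le Cj+j^2/4$. By (A.16), the right side of (A.17) is at most a constant multiple of
$$k+k(1+\Lambda)\sum_jj^3\pi_je^{Cj+j^2/4}+\zeta\sqrt k\sum_jj\sqrt{\pi_j}\ \lesssim\ k(1+\Lambda).$$
With (A.1) and (A.15), this gives $V_k\lesssim k(1+\Lambda)$.

Finally, $|X_i-T_i(X)|\le\sqrt{2u_2}+1\le\rho\zeta+1$. Lemma A.1(b) therefore gives adaptivity with constant $\rho$. ∎

### Proof of Theorem 4.1

Let $P_x$ now denote the posterior of one coordinate. Put $R(\mu)=E\,P_{\mu+Z_1}[(\theta-\mu)^2]$. By (4.2),
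$$(n-q)R(0)+qR(\mu)\le(1+o(1))q\zeta^2\quad\text{uniformly in }\mu.\tag{A.18}$$
Since $T$ is odd and nondecreasing, for $x\ge0$ we have
$$R(0)\ge T(x)^2\{1-\Phi(x)\},\qquad R(\mu)\ge\Phi(\sqrt\zeta)\,\{\mu-T(\mu+\sqrt\zeta)\}_+^2 .$$
The first inequality shows that $T(y\zeta)\to0$ for fixed $0<y<1$. The second then gives $R(y\zeta)\ge(y^2-o(1))\zeta^2$. Letting $y\uparrow1$ in (A.18) yields $R(0)=o(p\zeta^2)$. The second inequality and (A.18) also give
$$T(y\zeta)\ge(y-1-o(1))\zeta\quad\text{for fixed }y>1.\tag{A.19}$$

*Type I error.* For $0<x\le1$, symmetry of the prior gives
$$\frac{T(x)}x=\frac{P_0[\theta\sinh(x\theta)]}{x\,P_0[\cosh(x\theta)]}\le P_0[\theta\sinh\theta]\le T(1)e^{T(1)}\to0 .$$
For $1\le x\le\zeta/2$, we have $T(x)/x\le T(\zeta/2)\to0$. For large $n$, rejection thus requires $|T(X_i)|>\nu\zeta/2$. Its probability under the null is at most $4R(0)/(\nu\zeta)^2=o(p)$.

*Type II error.* Fix $0<\beta<1$, and take any $y>1$ with $y\beta-\beta^2/2<1/2$. There is $z\in[\beta\zeta-1,\beta\zeta]$ such that $P_z(|\theta|>1)\le R(0)/\phi(\beta\zeta)\to0$. At $x=y\zeta$, the posterior is $P_z$ tilted by $e^{(x-z)\theta}$. Hence
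$$P_x(1<\theta\le\beta\zeta)\le e^{(x-z)(\beta\zeta+1)}\frac{P_z(\theta>1)}{P_z(\theta\ge-1)}\le e^{\{y\beta-\beta^2/2-1/2+o(1)\}\zeta^2}\to0 .$$
Moreover, $P_x[e^{-\theta}]=\exp(-\int_{x-1}^xT)\to0$ by (A.19). Thus both $P_x(\theta\le1)$ and $P_x[\theta^-]$ tend to zero, and $T(y\zeta)\ge(\beta-o(1))\zeta$.

By monotonicity, this last bound extends to all $y>1$. Letting $\beta\uparrow1$ and using (A.19), we conclude that whenever $x_n/\zeta\to y>1$,
$$\liminf_{n\to\infty}\frac{T(x_n)}{x_n}\ge\frac{\max\{1,y-1\}}y .$$
The right side exceeds $1/2$ unless $y=2$.

Under the alternative, $X_i=\sqrt{1+\psi^2}\,W$ with $W$ standard normal, and $\zeta^2/\psi^2\to C_0$. By dominated convergence, the type II error is at most $2\Phi(\sqrt{C_0})-1+o(1)$. Together with the type I bound, this proves ABOS.

*Sharpness.* The geometric prior with $\rho=1$ and $\Lambda=0$ satisfies (4.2), by Lemma A.1(b). For it, $T(y\zeta)/\zeta\to\lfloor y\rfloor$ at every non-integer $y>0$; see (A.14). If $\nu>1/2$, the rule eventually accepts both for $0<y<1$ and for $\max\{1,1/\nu\}<y<2$. Its limiting type II error therefore exceeds $2\Phi(\sqrt{C_0})-1$. ∎
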